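# Fidelity-Based Smooth Relative Entropies: Third-Order Asymptotics and the Role of Noncommutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fidelity-based smooth min-relative entropy, the smooth max-relative entropy, and the smooth sandwiched Rényi relative entropies between them have known i.i.d. expansions up to an unspecified $O(\ln n)$ term. We determine this term, with a bounded remainder. The result covers every order $\alpha\in[1/2,1)\cup(1,\infty]$, every fixed smoothing parameter in $(0,1)$, and every finite-dimensional pair with finite relative entropy and positive relative entropy variance. The coefficient of $\ln n$ is $\frac{1}{2(1-\alpha)}$ if the two arguments commute, and it is smaller by exactly $1/2$ if they do not. Both cases follow from one non-asymptotic estimate for tensor products satisfying a third-moment condition. In that estimate, noncommutativity enters through the Wigner–Yanase skew information, and the remainder is bounded independently of the dimensions and the number of factors. We also obtain i.i.d. expansions with bounded remainder when the smoothing parameter tends exponentially to zero or one, for an explicit range of exponents. As applications, we find the third-order cost of distinguishability dilution and a third-order upper bound on distillable randomness.

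## I. Introduction

### A. Background

Smooth relative entropies measure how far apart two quantum states are when one of them may be perturbed. For a state $\rho$ and a positive semi-definite (PSD) operator $\sigma$, the fidelity-based smooth min-relative entropy [1], [2] is

$$
D^\varepsilon_{\min,F}(\rho\|\sigma):=-\ln\min\{F(\tilde\rho,\sigma):\ \tilde\rho\ge0,\ \operatorname{Tr}\tilde\rho\le1,\ F(\tilde\rho,\rho)\ge1-\varepsilon\},
$$

where $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1^2$. Smoothing the sandwiched Rényi relative entropies [3], [4] over the same set gives a family $\widetilde D^\varepsilon_\alpha$ [5]. Its endpoints are $D^\varepsilon_{\min,F}$, at $\alpha=1/2$, and the smooth max-relative entropy $D^\varepsilon_{\max}$ [6], at $\alpha=\infty$.

Building on the second-order analysis of hypothesis testing and of $D^\varepsilon_{\max}$ [7], [8], Nuradha and Wilde [1, Sec. V] proved that

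$$
\widetilde D^\varepsilon_\alpha(\rho^{\otimes n}\|\sigma^{\otimes n})=nD(\rho\|\sigma)\pm\sqrt{nV(\rho\|\sigma)}\,\Phi^{-1}(\varepsilon)+O(\ln n). \tag{1}
$$

Here $D$ is the relative entropy, assumed finite, $V$ is its variance, assumed positive, and $\Phi$ is the standard normal distribution function. Throughout, the upper sign applies for $\alpha<1$ and the lower sign for $\alpha>1$. Nuradha and Wilde left the third-order asymptotics and the large deviations of $D^\varepsilon_{\min,F}$ open [1, Sec. VIII].

The corresponding question for the hypothesis testing relative entropy $D_H^\varepsilon$ has since been settled. Its third-order term is $\frac12\ln n$ in the classical case [9], [10]. The same term is correct for quantum states, by the converse of Cheng and Liu [11] and the achievability theorem of Grootveld and Wilde [12].

Inserting this into the one-shot inequalities of [1, Sec. IV] and [13] (see also [14]) gives bounds on the coefficient of $\ln n$ in (1). These include the lower bounds $1/2$ for $D^\varepsilon_{\min,F}$ and $-1/2$ for $D^\varepsilon_{\max}$. The upper and lower bounds obtained in this way do not match, because shifting $\varepsilon$ by $n^{-1/2}$ in those inequalities costs a multiple of $\ln n$.

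Two other lines of work are close to ours. Sakai and Tan [15] found the third-order term $-\frac{\ln n}{2(1-\alpha)}$ for classical smooth Rényi entropies of order $\alpha\in(0,1)$, where smoothing removes probability mass. For $D^\varepsilon_{\max}$, the error exponent was determined by Li, Yao, and Hayashi [16], and the strong converse exponent by Li and Yao [17].

### B. Contributions

Under the assumptions of (1), we replace its remainder by $\kappa_\alpha\ln n+O(1)$ (Corollary 1). The coefficient is as follows.

| | $D^\varepsilon_{\min,F}$ | $\widetilde D^\varepsilon_\alpha$ | $D^\varepsilon_{\max}$ |
|---|---|---|---|
| $\rho\sigma=\sigma\rho$ | $1$ | $\frac{1}{2(1-\alpha)}$ | $0$ |
| $\rho\sigma\ne\sigma\rho$ | $\frac12$ | $\frac{\alpha}{2(1-\alpha)}$ | $-\frac12$ |

The first row is the analogue of the result of [15]. The second row shows that, in contrast to hypothesis testing, the classical coefficient fails for every noncommuting pair.

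Our main result (Theorem 1) describes the transition between the rows. It applies to any finite tensor product of pairs, not necessarily identical, that satisfy a third-moment condition. The correction to the classical formula is $-\frac12\ln(1+W)$, where $W=\|[\ln\sigma,\sqrt\rho]\|_2^2$.

The same method gives expansions with bounded remainder for $\varepsilon=e^{-nE}$ and $\varepsilon=1-e^{-nE}$, over an explicit range of exponents $E$ (Theorem 2).

The main new ingredient is Proposition 1, which controls the angles between spectral subspaces of $\rho$ and $\sigma$ in terms of $W$. Our proofs do not pass through hypothesis testing.

### C. Organization

Section II fixes notation. Section III rewrites smoothing as a norm minimization, and Section IV constructs approximate solutions of it. Section V contains the expansions, Section VI the applications, and Section VII some open questions. Two proofs are deferred to the appendices.

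## II. Preliminaries

### A. Basic Concepts and Notation

Hilbert spaces are finite-dimensional and logarithms are natural. We write $\|\cdot\|_p$ for the Schatten norms, $p'$ for the Hölder conjugate of $p$, and $\langle A,B\rangle:=\operatorname{Tr}[A^\dagger B]$. For Hermitian $T$, the symbol $\{T\le x\}$ denotes the corresponding spectral projection. All functions of a state, including its complex powers, are taken to vanish on its kernel.

A *pair* $(\rho,\sigma)$ consists of a state $\rho$ and a PSD operator $\sigma$ with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$.

### B. Divergences

For a subnormalized state $\tilde\rho$ and $\alpha\in[1/2,1)\cup(1,\infty)$, let

$$
\widetilde D_\alpha(\tilde\rho\|\sigma):=\frac1{\alpha-1}\ln\operatorname{Tr}\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\tilde\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big],
\qquad
\widetilde D_\infty(\tilde\rho\|\sigma):=\ln\big\|\sigma^{-\frac12}\tilde\rho\,\sigma^{-\frac12}\big\|_\infty .
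$$

For $\alpha>1$ the value is $+\infty$ unless $\operatorname{supp}\tilde\rho\subseteq\operatorname{supp}\sigma$. The smooth quantity $\widetilde D^\varepsilon_\alpha(\rho\|\sigma)$ is the optimum of $\widetilde D_\alpha(\tilde\rho\|\sigma)$ over subnormalized states with $F(\tilde\rho,\rho)\ge1-\varepsilon$. It is a supremum for $\alpha<1$ and an infimum for $\alpha>1$. At $\alpha=\infty$ we read $\frac1{1-\alpha}$ as $0$ and $\frac\alpha{1-\alpha}$ as $-1$.

We may restrict the Hilbert space to $\operatorname{supp}\sigma$. This is immediate for $\alpha>1$. For $\alpha<1$, compressing $\tilde\rho$ to that subspace changes neither $F(\tilde\rho,\rho)$ nor $\widetilde D_\alpha(\tilde\rho\|\sigma)$. We therefore assume $\sigma>0$ in all proofs.

Define

$$
D:=\operatorname{Tr}[\rho(\ln\rho-\ln\sigma)],\qquad
V:=\operatorname{Tr}[\rho(\ln\rho-\ln\sigma)^2]-D^2,\qquad
W:=\|[\ln\sigma,\sqrt\rho]\|_2^2 .
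$$

We display the arguments $(\rho\|\sigma)$ when needed. The quantity $W$ is twice the skew information of Wigner and Yanase [18] for the state $\rho$ and the observable $\ln\sigma$. It vanishes exactly when $\rho$ and $\sigma$ commute. We abbreviate

$$
v:=\sqrt{1+V},\qquad w:=\sqrt{1+W}.
$$

### C. Regular Product Pairs

Write $\rho=\sum_{\lambda>0}\lambda\Pi^\rho_\lambda$ and $\sigma=\sum_\nu\nu\Pi^\sigma_\nu$ for the spectral decompositions. We use two random variables.

- Draw $(\lambda,\nu)$ with the Nussbaum–Szkoła probability $\lambda\operatorname{Tr}[\Pi^\rho_\lambda\Pi^\sigma_\nu]$ [19], and set $Z:=\ln\lambda-\ln\nu$. Then $Z$ has mean $D$ and variance $V$.
- Draw $(\nu,\nu')$ with probability $\|\Pi^\sigma_\nu\sqrt\rho\,\Pi^\sigma_{\nu'}\|_2^2$, and set $Y:=\ln\nu-\ln\nu'$. Then $Y$ is symmetric and has variance $W$.

Their characteristic functions are

$$
\chi(t):=\mathbb Ee^{itZ}=\operatorname{Tr}[\rho^{1+it}\sigma^{-it}],\qquad
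\psi(t):=\mathbb Ee^{itY}=\|\rho^{1/4}\sigma^{it}\rho^{1/4}\|_2^2 .
$$

For a tensor product of pairs, $Z$ and $Y$ are each distributed as a sum of independent contributions from the factors. In particular, $D$, $V$, and $W$ are additive.

**Definition 1 (Regular pairs).** Let $\Lambda\ge1$. A pair is *$\Lambda$-regular* if it is a finite tensor product of pairs $(\rho_j,\sigma_j)$ satisfying

$$
\mathbb E|Z_j-\mathbb EZ_j|^3\le\Lambda V_j,\qquad \mathbb E|Y_j|^3\le\Lambda W_j .
$$

Every pair is $\Lambda$-regular for some $\Lambda$, and all its tensor powers are then regular with the same $\Lambda$. A sufficient condition is that, for each $\rho_j$ and each $\sigma_j$, the ratio of any two nonzero eigenvalues is at most $e^{\Lambda/2}$.

We need two consequences of regularity. First, Jensen's inequality gives $V_j,W_j\le\Lambda^2$, so Taylor's theorem with third-order remainder yields

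$$
|\chi_j(t)|\le1-\tfrac13V_jt^2,\qquad \psi_j(t)\le1-\tfrac13W_jt^2\qquad(|t|\le1/\Lambda). \tag{2}
$$

Second, the Berry–Esseen theorem for independent summands holds with constant one [20]. For $V>0$ it gives

$$
\sup_{x\in\mathbb R}\Big|\Pr\{Z\le D+x\sqrt V\}-\Phi(x)\Big|\le\frac\Lambda{\sqrt V}. \tag{3}
$$

In statements about $\Lambda$-regular pairs, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\Lambda$ and on those of the parameters $\alpha,\varepsilon,a,p,q,r,\eta$ that occur in the statement.

## III. Properties of the Smoothing Problem

For $p\in[1,\infty]$, define

$$
\gamma_p:=\frac1p-\frac12,\qquad N_p(A):=\|\sigma^{\gamma_p}A\|_p .
$$

Since $\gamma_{p'}=-\gamma_p$, Hölder's inequality gives

$$
|\langle A,B\rangle|\le N_p(A)\,N_{p'}(B). \tag{4}
$$

The two lemmas below combine familiar ideas. These are smoothing at the level of purifications [21], the weighted-norm form of $\widetilde D_\alpha$ [22], and Hölder duality between conjugate orders [23], [24].

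**Lemma 1 (Convex formulation).** Let $\alpha\in[1/2,1)\cup(1,\infty]$, $p=2\alpha$, and $\varepsilon\in(0,1)$. For any square matrix $\Omega$ with $\Omega\Omega^\dagger=\rho$,

$$
\widetilde D^\varepsilon_\alpha(\rho\|\sigma)=-\frac{\ln b}{\gamma_p},\qquad
b:=\min\big\{N_p(A):\ \|A\|_2\le1,\ \operatorname{Re}\langle\Omega,A\rangle\ge\sqrt{1-\varepsilon}\big\}. \tag{5}
$$

*Proof.* The subnormalized states are the operators $AA^\dagger$ with $A$ square and $\|A\|_2\le1$. For these,

$$
\widetilde D_\alpha(AA^\dagger\|\sigma)=-\frac{\ln N_p(A)}{\gamma_p},\qquad
\sqrt{F(AA^\dagger,\rho)}=\|\Omega^\dagger A\|_1=\max_{U\text{ unitary}}\operatorname{Re}\langle\Omega,AU\rangle .
$$

Replacing $A$ by $AU$ changes neither $AA^\dagger$ nor $N_p(A)$. Since $\gamma_p$ has the sign of $1-\alpha$, both the supremum for $\alpha<1$ and the infimum for $\alpha>1$ amount to minimizing $N_p(A)$. ∎

Approximations of $\Omega$ bound $b$ from both sides.

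**Lemma 2.** In the setting of Lemma 1, the following hold for every operator $B$.

1. If $\|\Omega-B\|_2^2\le\varepsilon$, then some feasible $A$ with $\|A\|_2=1$ satisfies $N_p(A)\le N_p(B)/(1-\sqrt\varepsilon)$.
2. We have $b\,N_{p'}(B)\ge\sqrt{1-\varepsilon}-\|\Omega-B\|_2$.

*Proof.* In the first case $\|B\|_2\ge1-\sqrt\varepsilon$. Let $A$ be $B/\|B\|_2$, multiplied by a phase so that $\langle\Omega,A\rangle\ge0$. The squared distance from the unit vector $\Omega$ to the line $\mathbb CA$ is $1-\langle\Omega,A\rangle^2$. This line contains $B$, so the squared distance is at most $\varepsilon$ and $A$ is feasible.

For the second claim, (4) shows that every feasible $A$ satisfies

$$
\sqrt{1-\varepsilon}\le|\langle\Omega-B,A\rangle|+|\langle B,A\rangle|\le\|\Omega-B\|_2+N_{p'}(B)N_p(A).\qquad∎
$$

## IV. Relating Smoothing to Skew Information

Throughout this section, $(\rho,\sigma)$ is $\Lambda$-regular.

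### A. Angles Between Spectral Subspaces

As in [7], we group eigenvalues on a logarithmic scale. Let $H:=-\ln\sigma$, and let $K:=-\ln\rho$ on $\operatorname{supp}\rho$. For integers $j$ and $k$, let $P_j$ be the spectral projection of $H$ for $[j,j+1)$, and let $Q_k$ be that of $K$ for $[k,k+1)$. Thus

$$
e^{-k-1}Q_k\le\rho Q_k\le e^{-k}Q_k. \tag{6}
$$

On the probability space of $Z$, put $M:=\lfloor-\ln\nu\rfloor-\lfloor-\ln\lambda\rfloor$, so that $|M-Z|<1$. For $m\in\mathbb Z$ and $a>0$, define

$$
T_{m,k}:=Q_kP_{k+m}Q_k,\qquad \mu_m(a):=\sum_ke^{-k}\operatorname{Tr}[T_{m,k}^a].
$$

Note that $\Pr\{M=m\}=\sum_k\operatorname{Tr}[\rho T_{m,k}]$.

The nonzero eigenvalues of $T_{m,k}$ are squared cosines of the principal angles between the ranges of $P_{k+m}$ and $Q_k$. They equal one if $\rho$ and $\sigma$ commute. The next proposition bounds their moments as though they were all of size $1/w$.

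**Proposition 1 (Moment estimate).** For every $a\ge1/2$ and $m\in\mathbb Z$,

$$
\mu_m(a)\le C\,\frac{w^{1-a}}{v}. \tag{7}
$$

The proof uses the following lemma, which is proved in Appendix A. Put $\tau:=1/(2\Lambda)$, and define the Hilbert–Schmidt unit vectors

$$
\xi_{s,t}:=\sigma^{is}\rho^{1/2+it},\qquad \zeta_{s,t}:=\rho^{1/2+it}\sigma^{is}.
$$

**Lemma 3.** If $s,t,s',t'\in[-\tau,\tau]$ and $s+t=s'+t'$, then

$$
|\langle\xi_{s',t'},\xi_{s,t}\rangle|\le e^{-V(s-s')^2/3}, \tag{8}
$$

$$
|\langle\zeta_{s',t'},\xi_{s,t}\rangle|\le e^{-[V(s-s')^2+Ws'^2]/42}, \tag{9}
$$

$$
\big|\big\langle[H,\xi_{s',t'}],[H,\xi_{s,t}]\big\rangle\big|\le CWe^{-V(s-s')^2/12}. \tag{10}
$$

*Proof of Proposition 1.*

*Step 1: the case $a=1$.* By (6) and (3),

$$
\mu_m(1)\le e\Pr\{M=m\}\le e\Pr\{|Z-m|<1\}\le C/v .
$$

The last inequality is trivial when $V\le1$.

*Step 2: Fourier estimates.* As in Esseen's concentration inequality [25], we majorize the indicator of an interval by a Fejér kernel. Let

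$$
\hat g(s):=\frac2\tau\Big(1-\frac{|s|}\tau\Big)_+,\qquad
g(x):=\int\hat g(s)e^{-isx}\,ds=2\Big(\frac{\sin(\tau x/2)}{\tau x/2}\Big)^2 .
$$

Then $g\ge0$ everywhere and $g\ge1$ on $[0,1]$. Fix $m$. For an interval $J\subseteq[-\tau,\tau]$, set

$$
g_{J,k}:=\int_J\hat g(s)e^{is(k+m)}\sigma^{is}\,ds,\qquad
G_k:=g(K-k)\sqrt\rho=\int\hat g(t)e^{itk}\rho^{1/2+it}\,dt .
$$

For $J=[-\tau,\tau]$, the first operator equals $g_k:=g(H-k-m)$. We have

$$
g_k\ge P_{k+m},\qquad G_k\ge e^{-(k+1)/2}Q_k. \tag{11}
$$

Multiplying the two integrals gives

$$
g_{J,k}G_k=\int e^{iku}\mathcal A(u)\,du,\qquad
\mathcal A(u):=\int_J\hat g(s)\hat g(u-s)e^{ism}\,\xi_{s,u-s}\,ds .
$$

Similarly, $G_kg_{J,k}=\int e^{iku}\mathcal B(u)\,du$, where $\mathcal B$ is defined with $\zeta$ in place of $\xi$. Both functions are bounded and supported in $[-1,1]\subset(-\pi,\pi)$. Parseval's identity for Fourier series therefore gives

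$$
\sum_k\langle G_kg_{J,k},\,g_{J,k}G_k\rangle=2\pi\int\langle\mathcal B(u),\mathcal A(u)\rangle\,du .
$$

The $k$th term on the left is $\operatorname{Tr}[g_{J,k}^\dagger G_kg_{J,k}G_k]$. By (11), it is at least $e^{-k-1}\|Q_kg_{J,k}Q_k\|_2^2$. On the right we apply (9), together with $\int_{-1}^1e^{-cVx^2}dx\le C/v$. The result is

$$
\sum_ke^{-k}\|Q_kg_{J,k}Q_k\|_2^2\le\frac Cv\int_Je^{-Ws^2/42}\,ds. \tag{12}
$$

Now take $J=[-\tau,\tau]$ and put $X_k:=g_kG_k$. Applying Parseval's identity to $\mathcal A$ and to $[H,\mathcal A]$, and using (8) and (10), we get

$$
\sum_k\|X_k\|_2^2\le\frac Cv,\qquad \sum_k\|[H,X_k]\|_2^2\le\frac{CW}v. \tag{13}
$$

*Step 3: the case $a\ge2$.* Partition $[-\tau,\tau]$ into the intervals $J_l:=[l/w,(l+1)/w)\cap[-\tau,\tau]$, $l\in\mathbb Z$. On $J_l$ we have $Ws^2\ge w^2s^2-1\ge(|l|-1)_+^2-1$. Hence the right side of (12) is at most $Ce^{-cl^2}/(vw)$ for $J=J_l$.

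Also $\|g_{J_l,k}\|_\infty\le C/w$. The inequality $\|A\|_a^a\le\|A\|_\infty^{a-2}\|A\|_2^2$ now gives

$$
\sum_ke^{-k}\|Q_kg_{J_l,k}Q_k\|_a^a\le C\,\frac{w^{1-a}}v\,e^{-cl^2}.
$$

By (11), $0\le T_{m,k}\le Q_kg_kQ_k=\sum_lQ_kg_{J_l,k}Q_k$. Monotonicity of eigenvalues and Minkowski's inequality yield

$$
\mu_m(a)^{1/a}\le\sum_l\Big(\sum_ke^{-k}\|Q_kg_{J_l,k}Q_k\|_a^a\Big)^{1/a}\le C\Big(\frac{w^{1-a}}v\Big)^{1/a}.
$$

*Step 4: the case $a=1/2$.* Here $\operatorname{Tr}[T_{m,k}^{1/2}]=\|P_{k+m}Q_k\|_1$. The operator $g_k$ commutes with $P_{k+m}$, and $G_k$ commutes with $Q_k$. Inverting them on the ranges of these projections and using (11) gives

$$
e^{-k/2}\|P_{k+m}Q_k\|_1\le\sqrt e\,\|P_{k+m}X_kQ_k\|_1 .
$$

Let $L_k:=I+i(H-k-m)/w$. Insert $L_kL_k^{-1}$ between $X_k$ and $Q_k$, and apply the Hölder and Cauchy–Schwarz inequalities:

$$
\mu_m(\tfrac12)\le\sqrt e\,\Big(\sum_k\|P_{k+m}X_kL_k\|_2^2\Big)^{1/2}\Big(\sum_ke^{-k}\|L_k^{-1}Q_k\|_2^2\Big)^{1/2}. \tag{14}
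$$

We have $X_kL_k=L_kX_k-\frac iw[H,X_k]$ and $\|P_{k+m}L_k\|_\infty\le\sqrt2$. Since $W\le w^2$, the first sum in (14) is at most $C/v$ by (13).

For the second sum, $(L_kL_k^\dagger)^{-1}\le3\sum_l(1+l^2/w^2)^{-1}P_{k+m+l}$. By Step 1,

$$
\sum_ke^{-k}\|L_k^{-1}Q_k\|_2^2\le3\sum_l\frac{\mu_{m+l}(1)}{1+l^2/w^2}\le\frac{Cw}v .
$$

Thus $\mu_m(1/2)\le C\sqrt w/v$.

*Step 5: the case $1/2<a<2$.* Hölder's inequality shows that $\mu_m(a)$ is log-convex in $a$. The logarithm of $w^{1-a}/v$ is affine in $a$. Hence (7) follows from the cases $a=1/2$ and $a=2$. ∎

### B. Construction of Approximations

For $q\in(1,\infty)$, let $\Omega_q:=\sigma^{-\gamma_q}\rho^{1/q}$. Theorem 1 needs only $\Omega_2=\sqrt\rho$, and the other values of $q$ serve for large deviations. Define

$$
S^q_m(y):=\sum_k\sigma^{-\gamma_q}P_{k+m}Q_k\,\{T_{m,k}\le y/w\}\,\rho^{1/q},\qquad S^q_m:=S^q_m(\infty).
$$

A finite $y$ discards the directions in which the two spectral subspaces are unusually close. We have

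$$
\Omega_q=\sum_mS^q_m,\qquad \|S^2_m\|_2^2=\Pr\{M=m\}.
$$

Since $T_{m,k}$ commutes with $Q_k$, the operator $S^q_m(y)$ has the form $\sum_kP_{k+m}A_kQ_k$. Operators of this form with different $m$ are Hilbert–Schmidt orthogonal.

The relevant scale for $N_p$ is

$$
h_p:=v^{-1/p}w^{\gamma_p},\qquad\text{which satisfies}\qquad h_ph_{p'}=1/v. \tag{15}
$$

**Lemma 4.** For $p\in[1,\infty]$, $q\in(1,\infty)$, $a\ge1$, $m\in\mathbb Z$, and $1\le y<\infty$,

$$
N_p(S^q_m(y))\le C\sqrt y\;e^{(\gamma_q-\gamma_p)m}\,h_p, \tag{16}
$$

$$
\|S^q_m\|_2^2\le\frac{Ce^{2\gamma_qm}}v,\qquad
\|S^q_m-S^q_m(y)\|_2^2\le\frac{Cy^{1-a}e^{2\gamma_qm}}v. \tag{17}
$$

*Proof.* Let $\Theta_k$ be any spectral projection of $T_{m,k}$. For fixed $m$, the operators $\sigma^{\gamma_p-\gamma_q}P_{k+m}Q_k\Theta_k\rho^{1/q}$ have mutually orthogonal ranges and mutually orthogonal supports. The $p$-norm of their sum is therefore the $\ell_p$-norm of the sequence of their $p$-norms. The $k$th entry of this sequence is at most

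$$
e\cdot e^{(\gamma_q-\gamma_p)(k+m)}e^{-k/q}\,\|P_{k+m}Q_k\Theta_k\|_p
=e\cdot e^{(\gamma_q-\gamma_p)m}e^{-k/p}\,\big\|(T_{m,k}\Theta_k)^{1/2}\big\|_p .
$$

For $p<\infty$, the norm of the sum is thus at most $Ce^{(\gamma_q-\gamma_p)m}\mu_m(p/2)^{1/p}$. Proposition 1 then gives (16) and, with $p=2$, the first part of (17).

For $p=\infty$, (16) follows because $\|T_{m,k}\Theta_k\|_\infty\le y/w$ when $\Theta_k=\{T_{m,k}\le y/w\}$.

For the last claim, take $p=2$ and $\Theta_k=\{T_{m,k}>y/w\}$. Then $\operatorname{Tr}[T_{m,k}\Theta_k]\le(w/y)^{a-1}\operatorname{Tr}[T_{m,k}^a]$, and Proposition 1 applies again. ∎

We now keep the terms on one side of a threshold. Thresholding by the ratio of eigenvalues follows Li [8], and the geometric summation follows the classical argument of [10, Lemma 47].

**Proposition 2 (Approximation).** Let $p\in[1,\infty]\setminus\{2\}$, and let $q$ either equal $2$ or lie strictly between $2$ and $p$. For every $\eta>0$ and $R\in\mathbb R$, there is an operator $B$ such that

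$$
N_p(B)\le Ce^{(\gamma_q-\gamma_p)R}\,h_p \tag{18}
$$

and

$$
\|\Omega_q-B\|_2^2\le
\begin{cases}
\Pr\{\gamma_p(M-R)<0\}+\eta/v,& q=2,\\
Ce^{2\gamma_qR}/v,& q\ne2.
\end{cases} \tag{19}
$$

*Proof.* Put $\Delta:=|\gamma_p-\gamma_q|>0$ and $\mathcal K:=\{m\in\mathbb Z:\gamma_p(m-R)\ge0\}$. For a constant $y_0\ge1$ chosen below, let

$$
B:=\sum_{m\in\mathcal K}S^q_m(y_m),\qquad y_m:=y_0e^{\Delta|m-R|}.
$$

The number $\gamma_p-\gamma_q$ has the sign of $\gamma_p$. Hence (16) gives

$$
N_p(B)\le C\sqrt{y_0}\,e^{(\gamma_q-\gamma_p)R}h_p\sum_{m\in\mathcal K}e^{-\Delta|m-R|/2},
$$

which proves (18). By orthogonality,

$$
\|\Omega_q-B\|_2^2=\sum_{m\notin\mathcal K}\|S^q_m\|_2^2+\sum_{m\in\mathcal K}\|S^q_m-S^q_m(y_m)\|_2^2 .
$$

For $q=2$, the first sum equals $\Pr\{\gamma_p(M-R)<0\}$. For $q\ne2$, the number $\gamma_q$ has the sign of $\gamma_p$, so (17) bounds the first sum by a geometric series of total at most $Ce^{2\gamma_qR}/v$.

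For the second sum, use (17) with $a=1+2/\Delta$. Since $2|\gamma_q|\le1$, this sum is at most

$$
Cy_0^{-2/\Delta}\,\frac{e^{2\gamma_qR}}v\sum_me^{-|m-R|}.
$$

A sufficiently large constant $y_0$ makes it at most $\eta e^{2\gamma_qR}/v$. ∎

## V. Third-Order Asymptotics

### A. Fixed Smoothing Parameter

**Theorem 1.** Fix $\alpha\in[1/2,1)\cup(1,\infty]$, $\varepsilon\in(0,1)$, and $\Lambda\ge1$. There is a constant $C=C(\alpha,\varepsilon,\Lambda)$ such that every $\Lambda$-regular pair satisfies

$$
\left|\widetilde D^\varepsilon_\alpha(\rho\|\sigma)-\left(D\pm\sqrt V\,\Phi^{-1}(\varepsilon)+\frac{\ln(1+V)}{2(1-\alpha)}-\frac{\ln(1+W)}2\right)\right|\le C, \tag{20}
$$

with the upper sign for $\alpha<1$ and the lower sign for $\alpha>1$. The same bound holds if smoothing is restricted to normalized states.

*Proof.* Let $p=2\alpha$, so that $\pm$ is the sign of $\gamma_p$. Put

$$
z:=\Phi^{-1}(\varepsilon),\qquad R_0:=D\pm z\sqrt V,\qquad \eta:=\tfrac14\min\{\varepsilon,1-\varepsilon\}.
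$$

We first show that some $u=u(\varepsilon,\Lambda)$ satisfies

$$
\Pr\{\pm(M-R_0)<-u\}\le\varepsilon-\frac{2\eta}v,\qquad
\Pr\{\pm(M-R_0)>u\}\le1-\varepsilon-\frac{2\eta}v. \tag{21}
$$

Let $u_0:=(\Lambda+1)/\min_{|x-z|\le1}\Phi'(x)$, and take $u\ge u_0+1$. Suppose that $\sqrt V\ge u_0$. By (3) and $|M-Z|<1$, the first probability is at most

$$
\Phi\Big(z-\frac{u_0}{\sqrt V}\Big)+\frac\Lambda{\sqrt V}\le\varepsilon-\frac1{\sqrt V}.
$$

In the same way, the second is at most $1-\varepsilon-1/\sqrt V$. This gives (21).

Suppose instead that $\sqrt V<u_0$. Both events imply $|Z-D|>u-1-u_0|z|$. For a large enough constant $u$, Chebyshev's inequality bounds each probability by $2\eta$. This again gives (21), because $v\ge1$.

We now estimate the minimum $b$ in (5), with $\Omega=\sqrt\rho$.

*Upper bound.* Apply Proposition 2 with exponent $p$, with $q=2$, and with $R=R_0\mp u$. By (21), the resulting operator satisfies $\|\sqrt\rho-B\|_2^2\le\varepsilon$. The first part of Lemma 2 gives

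$$
b\le Ce^{-\gamma_pR_0}h_p. \tag{22}
$$

*Lower bound.* Apply Proposition 2 with exponent $p'$, with $q=2$, and with $R=R_0\pm u$. We obtain $B'$ such that

$$
\|\sqrt\rho-B'\|_2^2\le1-\varepsilon-\eta/v,\qquad N_{p'}(B')\le Ce^{\gamma_pR_0}h_{p'} .
$$

The first inequality implies $\sqrt{1-\varepsilon}-\|\sqrt\rho-B'\|_2\ge\eta/(2v)$. The second part of Lemma 2 and (15) give

$$
b\ge\frac{c\,e^{-\gamma_pR_0}}{v\,h_{p'}}=c\,e^{-\gamma_pR_0}h_p. \tag{23}
$$

By Lemma 1, (22), and (23), the quantity $\widetilde D^\varepsilon_\alpha(\rho\|\sigma)$ is within a constant of

$$
R_0-\frac{\ln h_p}{\gamma_p}=R_0+\frac{\ln v}{1-\alpha}-\ln w .
$$

This proves (20).

The operator witnessing (22) has unit Hilbert–Schmidt norm, so it defines a normalized state. The bound (23) covers all subnormalized states. Hence (20) also holds for normalized smoothing. ∎

For a fixed pair $(\rho,\sigma)$, define

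$$
\kappa_\alpha:=
\begin{cases}
\dfrac1{2(1-\alpha)},&\rho\sigma=\sigma\rho,\\[2mm]
\dfrac\alpha{2(1-\alpha)},&\rho\sigma\ne\sigma\rho.
\end{cases}
$$

**Corollary 1 (Third-order expansion).** Let $\rho$ be a state and $\sigma$ a PSD operator with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and $V(\rho\|\sigma)>0$. For fixed $\varepsilon\in(0,1)$ and $\alpha\in[1/2,1)\cup(1,\infty]$,

$$
\widetilde D^\varepsilon_\alpha(\rho^{\otimes n}\|\sigma^{\otimes n})=nD(\rho\|\sigma)\pm\sqrt{nV(\rho\|\sigma)}\,\Phi^{-1}(\varepsilon)+\kappa_\alpha\ln n+O(1).
$$

*Proof.* The tensor powers are $\Lambda$-regular with a common $\Lambda$, and $D$, $V$, and $W$ are additive. We have $\ln(1+nV)=\ln n+O(1)$. The term $\ln(1+nW)$ is zero for a commuting pair and $\ln n+O(1)$ otherwise. Finally, $\frac1{2(1-\alpha)}-\frac12=\frac\alpha{2(1-\alpha)}$. ∎

**Remark 1 (Separation of the smooth relative entropies).** By (1), all orders on the same side of one agree to second order. Since $\alpha\mapsto\kappa_\alpha$ is injective, no two of them agree to third order. For states as in Corollary 1, comparison with [12, Theorem 2.1] also shows that $D^\varepsilon_{\min,F}-D^\varepsilon_H$ stays bounded on tensor powers exactly when the states do not commute. For commuting states it grows as $\frac12\ln n$.

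**Remark 2 (Weak noncommutativity).** Let $\rho$ and $\sigma$ be diagonal, full-rank qubit states, neither of them maximally mixed. Rotate $\rho$ about the $x$-axis of the Bloch sphere by the angle $n^{-\theta}$, where $0<\theta<1/2$. The spectra are unchanged, so a single $\Lambda$ works for all $n$. For $n$ copies, $W$ is of order $n^{1-2\theta}$, and the last term of the expansion in (20) is $-(\frac12-\theta)\ln n+O(1)$. Thus every intermediate correction occurs. Logarithmic contributions of coherence are also familiar from the theory of asymmetry [26].

### B. Large Deviations

For $\beta\in(1/2,1)\cup(1,\infty)$, consider the usual tilted state of the sandwiched Rényi relative entropy and an associated exponent:

$$
\omega_\beta:=\frac{\big(\sigma^{\frac{1-\beta}{2\beta}}\rho\,\sigma^{\frac{1-\beta}{2\beta}}\big)^\beta}{\operatorname{Tr}\big[\big(\sigma^{\frac{1-\beta}{2\beta}}\rho\,\sigma^{\frac{1-\beta}{2\beta}}\big)^\beta\big]},\qquad
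E_\beta:=\frac{1-\beta}\beta\Big(\widetilde D_\beta(\rho\|\sigma)-D(\omega_\beta\|\sigma)\Big).
$$

Let $\alpha'$ be the order conjugate to $\alpha$, defined by $1/\alpha+1/\alpha'=2$.

**Theorem 2 (Large deviations with bounded remainder).** Let $(\rho,\sigma)$ and $\alpha$ be as in Corollary 1. Then $E_\beta>0$ for all $\beta$ as above, and the following hold for fixed $\beta$.

1. If $\beta$ lies strictly between $1$ and $\alpha$, and $\varepsilon_n=e^{-nE_\beta}$, then
$$
\widetilde D^{\varepsilon_n}_\alpha(\rho^{\otimes n}\|\sigma^{\otimes n})=n\Big(D(\omega_\beta\|\sigma)+\frac{\alpha}{1-\alpha}E_\beta\Big)+\kappa_\beta\ln n+O(1).
$$
2. If $\beta$ lies strictly between $1$ and $\alpha'$, and $\varepsilon_n=1-e^{-nE_\beta}$, then
$$
\widetilde D^{\varepsilon_n}_\alpha(\rho^{\otimes n}\|\sigma^{\otimes n})=nD(\omega_\beta\|\sigma)+\kappa_\beta\ln n+O(1).
$$

*Proof.* See Appendix B. ∎

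**Remark 3 (Range of exponents).** The function $E_\beta$ is continuous and tends to zero as $\beta\to1$. Each part therefore covers every positive exponent below the supremum of $E_\beta$ over the stated interval. We make no claim about larger exponents. For $\alpha=\infty$, the linear terms were already known from [16], [17], and the new information is the logarithmic term with bounded remainder.

## VI. Applications

### A. Distinguishability Dilution

We use the dilution task of Wang and Wilde [24], with error measured by fidelity. For real $L\ge1$, let $\pi_L:=\operatorname{diag}(1/L,1-1/L)$. The cost $\operatorname{Cost}^\varepsilon(\rho,\sigma)$ of two states is the least $\ln L$ for which some channel $\mathcal N$ satisfies

$$
\mathcal N(\pi_L)=\sigma,\qquad F\big(\mathcal N(|0\rangle\langle0|),\rho\big)\ge1-\varepsilon .
$$

**Corollary 2.** Let $\rho$ and $\sigma$ be states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and $V(\rho\|\sigma)>0$. For fixed $\varepsilon\in(0,1)$,

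$$
\operatorname{Cost}^\varepsilon(\rho^{\otimes n},\sigma^{\otimes n})=nD(\rho\|\sigma)-\sqrt{nV(\rho\|\sigma)}\,\Phi^{-1}(\varepsilon)+\kappa_\infty\ln n+O(1),
$$

where $\kappa_\infty=0$ if the states commute and $\kappa_\infty=-1/2$ otherwise.

*Proof.* As observed in [24], a channel with $\mathcal N(\pi_L)=\sigma$ and $\mathcal N(|0\rangle\langle0|)=\tilde\rho$ exists exactly when $\tilde\rho\le L\sigma$. Necessity follows from $|0\rangle\langle0|\le L\pi_L$. For sufficiency when $L>1$, measure in the standard basis and prepare $\tilde\rho$ or $(L\sigma-\tilde\rho)/(L-1)$. The case $L=1$ is trivial.

The cost is therefore the smooth max-relative entropy with normalized smoothing, and Theorem 1 applies as in Corollary 1. ∎

### B. Randomness Distillation

Let $R^\varepsilon_\leftrightarrow(\rho_{AB})$ be the one-shot LOCC-assisted distillable randomness of [1, Sec. VI], measured in nats. It is proved there that

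$$
R^\varepsilon_\leftrightarrow(\rho_{AB})\le D^\varepsilon_{\min,F}(\rho_{AB}\|\rho_A\otimes\rho_B).
$$

Write $I(A;B)$ and $V(A;B)$ for the relative entropy and variance of the pair $(\rho_{AB},\rho_A\otimes\rho_B)$. Corollary 1 gives the following bound, which we do not claim to be achievable.

**Corollary 3.** If $V(A;B)>0$ and $\varepsilon\in(0,1)$ is fixed, then

$$
R^\varepsilon_\leftrightarrow(\rho_{AB}^{\otimes n})\le nI(A;B)+\sqrt{nV(A;B)}\,\Phi^{-1}(\varepsilon)+\kappa\ln n+O(1),
$$

where $\kappa=1$ if $\rho_{AB}$ commutes with $\rho_A\otimes\rho_B$ and $\kappa=1/2$ otherwise.

## VII. Conclusion

For regular product pairs and a fixed smoothing parameter, we determined every smooth sandwiched Rényi relative entropy of order $\alpha\ge1/2$, $\alpha\ne1$, up to an additive constant. Three additive quantities suffice: the relative entropy, its variance, and the skew information. This answers the third-order question of [1]. It also answers the large-deviation question raised there for the exponents covered by Theorem 2.

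Several problems remain. Our estimates do not identify the constant term or decide when it converges. They do not give the logarithmic term at the endpoints of the ranges in Theorem 2. It would also be useful to treat conditional entropies and mutual informations, in which the second argument is optimized and need not be a tensor product.

## References

[1] T. Nuradha and M. M. Wilde, "Fidelity-based smooth min-relative entropy: Properties and applications," arXiv:2305.05859.

[2] F. Dupuis, L. Kraemer, P. Faist, J. M. Renes, and R. Renner, "Generalized entropies," in *International Congress on Mathematical Physics*, pp. 134–153, 2014.

[3] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, "On quantum Rényi entropies: A new generalization and some properties," *J. Math. Phys.*, vol. 54, 122203, 2013.

[4] M. M. Wilde, A. Winter, and D. Yang, "Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched Rényi relative entropy," *Commun. Math. Phys.*, vol. 331, pp. 593–622, 2014.

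[5] R. Rubboli and M. Tomamichel, "Fundamental limits on correlated catalytic state transformations," *Phys. Rev. Lett.*, vol. 129, 120506, 2022.

[6] N. Datta, "Min- and max-relative entropies and a new entanglement monotone," *IEEE Trans. Inf. Theory*, vol. 55, pp. 2816–2826, 2009.

[7] M. Tomamichel and M. Hayashi, "A hierarchy of information quantities for finite block length analysis of quantum tasks," *IEEE Trans. Inf. Theory*, vol. 59, pp. 7693–7710, 2013.

[8] K. Li, "Second-order asymptotics for quantum hypothesis testing," *Ann. Statist.*, vol. 42, pp. 171–189, 2014.

[9] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," in *Trans. Third Prague Conf. Information Theory*, pp. 689–723, 1962.

[10] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, pp. 2307–2359, 2010.

[11] H.-C. Cheng and P.-C. Liu, "Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics," arXiv:2606.06246.

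[12] A. Grootveld and M. M. Wilde, "Attaining the limits of quantum hypothesis testing: Optimal errors up to constant factors," arXiv:2612.22836.

[13] A. Anshu, M. Berta, R. Jain, and M. Tomamichel, "A minimax approach to one-shot entropy inequalities," *J. Math. Phys.*, vol. 60, 122201, 2019.

[14] B. Regula, L. Lami, and N. Datta, "Tight relations and equivalences between smooth relative entropies," arXiv:2501.12447.

[15] Y. Sakai and V. Y. F. Tan, "Asymptotic expansions of smooth Rényi entropies and their applications," arXiv:2003.05545.

[16] K. Li, Y. Yao, and M. Hayashi, "Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification," arXiv:2111.01075.

[17] K. Li and Y. Yao, "Operational interpretation of the sandwiched Rényi divergence of order 1/2 to 1 as strong converse exponents," arXiv:2209.00554.

[18] E. P. Wigner and M. M. Yanase, "Information contents of distributions," *Proc. Natl. Acad. Sci. USA*, vol. 49, pp. 910–918, 1963.

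[19] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, vol. 37, pp. 1040–1057, 2009.

[20] P. van Beek, "An application of Fourier methods to the problem of sharpening the Berry–Esseen inequality," *Z. Wahrsch. Verw. Gebiete*, vol. 23, pp. 187–196, 1972.

[21] M. Tomamichel, *Quantum Information Processing with Finite Resources*, Springer; arXiv:1504.00233.

[22] S. Beigi, "Sandwiched Rényi divergence satisfies data processing inequality," *J. Math. Phys.*, vol. 54, 122202, 2013.

[23] F. Leditzky, M. M. Wilde, and N. Datta, "Strong converse theorems using Rényi entropies," *J. Math. Phys.*, vol. 57, 082202, 2016.

[24] X. Wang and M. M. Wilde, "Resource theory of asymmetric distinguishability," *Phys. Rev. Research*, vol. 1, 033170, 2019.

[25] C. G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrsch. Verw. Gebiete*, vol. 5, pp. 210–216, 1966.

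[26] G. Gour, I. Marvian, and R. W. Spekkens, "Measuring the quality of a quantum reference frame: The relative entropy of frameness," *Phys. Rev. A*, vol. 80, 012307, 2009.

[27] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, pp. 1015–1027, 1960.

## Appendix A: Proof of Lemma 3

The operators $\xi_{s,t}$, $\xi_{s',t'}$, and $\zeta_{s',t'}$ are tensor products. Denote their $j$th factors by $\xi_j$, $\xi_j'$, and $\zeta_j'$, and put $H_j:=-\ln\sigma_j$. Note that $|s-s'|\le1/\Lambda$.

*Proof of (8).* Since $t-t'=s'-s$, cyclicity of the trace gives $\langle\xi_j',\xi_j\rangle=\chi_j(s'-s)$. By (2),

$$
|\langle\xi_j',\xi_j\rangle|\le1-\tfrac13V_j(s-s')^2. \tag{24}
$$

Multiplying over $j$ proves (8).

*A commutator bound.* For Hermitian $A$ and Lipschitz $f$, expansion in an eigenbasis of $A$ shows that

$$
\|[f(A),B]\|_2\le\operatorname{Lip}(f)\,\|[A,B]\|_2. \tag{25}
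$$

The function $x\mapsto x^{1+2it}$ on $[0,\infty)$, with value zero at zero, has Lipschitz constant $|1+2it|\le\sqrt2$. Taking $A=\sqrt{\rho_j}$ gives

$$
\big\|[H_j,\rho_j^{1/2+it}]\big\|_2\le\sqrt{2W_j}, \tag{26}
$$

and likewise with $t'$ in place of $t$.

*Proof of (9).* For unit vectors, the function

$$
d(x,y):=\sqrt{1-|\langle x,y\rangle|}=\frac1{\sqrt2}\min_{\phi\in\mathbb R}\|x-e^{i\phi}y\|_2
$$

obeys the triangle inequality. Let $d_j:=d(\zeta_j',\xi_j)$. We have

$$
\langle\zeta_j',\xi_j\rangle=\operatorname{Tr}\Big[\big(\rho_j^{1/4}\sigma_j^{-is'}\rho_j^{1/4}\big)\,\rho_j^{-it'}\,\big(\rho_j^{1/4}\sigma_j^{is}\rho_j^{1/4}\big)\,\rho_j^{it}\Big].
$$

By the Cauchy–Schwarz inequality and (2), the modulus of this trace is at most $\sqrt{\psi_j(-s')\psi_j(s)}\le1-W_js'^2/6$. Therefore

$$
W_js'^2\le6d_j^2. \tag{27}
$$

Next, $\xi_j'-\zeta_j'=[\sigma_j^{is'},\rho_j^{1/2+it'}]$. By (25) with $A=H_j$, followed by (26), its Hilbert–Schmidt norm is at most $|s'|\sqrt{2W_j}$. Hence $d(\xi_j',\zeta_j')\le|s'|\sqrt{W_j}\le\sqrt6\,d_j$. The triangle inequality and (24) give

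$$
V_j(s-s')^2\le3\,d(\xi_j',\xi_j)^2\le3(1+\sqrt6)^2d_j^2\le36d_j^2 .
$$

Adding (27), we obtain

$$
|\langle\zeta_j',\xi_j\rangle|=1-d_j^2\le e^{-[V_j(s-s')^2+W_js'^2]/42}.
$$

Multiplying over $j$ proves (9).

*Proof of (10).* Put $\theta_j:=[H_j,\xi_j]$ and $\theta_j':=[H_j,\xi_j']$. Both have norm at most $\sqrt{2W_j}$ by (26). Moreover,

$$
\langle\xi_j,\theta_j\rangle=\operatorname{Tr}\big[H_j(\xi_j\xi_j^\dagger-\xi_j^\dagger\xi_j)\big]=\operatorname{Tr}\big[H_j(\sigma_j^{is}\rho_j\sigma_j^{-is}-\rho_j)\big]=0,
$$

and similarly $\langle\xi_j',\theta_j'\rangle=0$.

Let $x_j:=1-|\langle\xi_j',\xi_j\rangle|^2\in[0,1]$ and $x:=\sum_jx_j$. The component of $\xi_j'$ orthogonal to $\xi_j$ has norm $\sqrt{x_j}$, and the same holds with the two vectors exchanged. Consequently,

$$
|\langle\xi_j',\theta_j\rangle|\le\sqrt{2W_jx_j},\qquad |\langle\theta_j',\xi_j\rangle|\le\sqrt{2W_jx_j}.
$$

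Expand $[H,\xi_{s,t}]=\sum_j\theta_j\otimes\bigotimes_{l\ne j}\xi_l$, and expand the primed commutator in the same way. Each term of their inner product contains the factors $\langle\xi_l',\xi_l\rangle$ for all but at most two indices $l$. The product of these factors has modulus at most $e^{1-x/2}$.

Separating diagonal from off-diagonal terms, we bound the left side of (10) by

$$
e^{1-x/2}\Big[2W+\Big(\sum_j\sqrt{2W_jx_j}\Big)^2\Big]\le2eW(1+x)e^{-x/2}\le CWe^{-x/4}.
$$

Finally, $x\ge V(s-s')^2/3$ by (24). ∎

## Appendix B: Large Deviation Analysis (Proof of Theorem 2)

Following the change-of-measure idea of Bahadur and Ranga Rao [27], we apply Section IV to the tilted pair. We first need an operator that detects the part of $\Omega_q$ near a given threshold.

**Lemma 5.** There is a constant $V_0=V_0(\Lambda)$ with the following property. Let $(\rho,\sigma)$ be $\Lambda$-regular with $V\ge V_0$, let $q\in(1,\infty)$, and let $|R-D|\le\sqrt V$. Then some operator $X$ satisfies

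$$
\langle X,\Omega_q\rangle\ge1/v,\qquad N_r(X)\le Ce^{-(\gamma_q+\gamma_r)R}\,h_r\quad\text{for each } r\in[1,\infty].
$$

*Proof.* Let $L:=1+(\Lambda+1)/\Phi'(2)$ and $V_0:=L^2$. By (3),

$$
\Pr\{|M-R|\le L\}\ge\Pr\{|Z-R|\le L-1\}\ge\frac{2(L-1)\Phi'(2)-2\Lambda}{\sqrt V}\ge\frac2v .
$$

Put $X:=\sum_{|m-R|\le L}S^{q'}_m(y)$. Since $\gamma_{q'}=-\gamma_q$, the powers of $\sigma$ cancel in the inner product with $\Omega_q$. Using (6), we get

$$
\langle S^{q'}_m(y),\Omega_q\rangle=\sum_k\operatorname{Tr}\big[\rho\,T_{m,k}\{T_{m,k}\le y/w\}\big]\ge\Pr\{M=m\}-\frac wy\,\mu_m(2).
$$

The subtracted term is at most $C/(yv)$ by Proposition 1. There are at most $2L+1$ values of $m$, so a large enough constant $y$ gives $\langle X,\Omega_q\rangle\ge1/v$. The norm bounds follow from (16). ∎

*Proof of Theorem 2.* Constants may now depend on $\rho,\sigma,\alpha,\beta$, but not on $n$. Put $p=2\alpha$, $q=2\beta$, $\omega=\omega_\beta$, and $\widetilde D_\beta=\widetilde D_\beta(\rho\|\sigma)$.

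*The tilted pair.* We have $2\gamma_q=1/\beta-1$, and the definition of $\omega$ gives

$$
\rho=e^{-2\gamma_q\widetilde D_\beta}\;\sigma^{-\gamma_q}\,\omega^{1/\beta}\,\sigma^{-\gamma_q}. \tag{28}
$$

Thus $\omega$ commutes with $\sigma$ exactly when $\rho$ does.

We claim that $V(\omega\|\sigma)>0$. Otherwise the variable $Z$ of $(\omega,\sigma)$ is constant. Then $\omega$ is proportional to $\sigma\Pi$ for a projection $\Pi$ commuting with $\sigma$. By (28), $\rho$ is also proportional to $\sigma\Pi$, which contradicts $V(\rho\|\sigma)>0$.

Taking the trace of (28) gives $e^{2\gamma_q\widetilde D_\beta}=\mathbb Ee^{2\gamma_qZ}$, with $Z$ the variable of $(\omega,\sigma)$. The strict form of Jensen's inequality now gives $E_\beta>0$.

From here on, $v$, $w$, $h_r$, and $\Omega_q$ refer to the pair $(\omega^{\otimes n},\sigma^{\otimes n})$. Define

$$
\delta:=e^{-nE_\beta},\qquad R_0:=nD(\omega\|\sigma)+\frac{\ln v}{2\gamma_q},\qquad \Gamma:=R_0+\ln\frac vw .
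$$

By (28), the operator $\Omega:=\sqrt{\delta v}\,e^{-\gamma_qR_0}\,\Omega_q$ satisfies $\Omega\Omega^\dagger=\rho^{\otimes n}$. We may therefore use it in Lemmas 1 and 2. We also have $\sqrt v\,h_re^{-\gamma_rR_0}=e^{-\gamma_r\Gamma}$ for every $r$, and

$$
\Gamma=nD(\omega\|\sigma)+\frac{\ln v}{1-\beta}-\ln w=nD(\omega\|\sigma)+\kappa_\beta\ln n+O(1). \tag{29}
$$

*Two auxiliary operators.* Suppose that $q$ lies strictly between $2$ and $r$. Apply Proposition 2 with exponent $r$, $\eta=1$, and $R=R_0+u$. Multiply the resulting operator by $\sqrt{\delta v}\,e^{-\gamma_qR_0}$. Its distance from $\Omega$ is then at most $Ce^{\gamma_qu}\sqrt\delta$, with $C$ independent of $u$. A suitable constant $u$ gives an operator $B$ with

$$
\|\Omega-B\|_2\le\tfrac12\sqrt\delta,\qquad N_r(B)\le C\sqrt\delta\,e^{-\gamma_r\Gamma}. \tag{30}
$$

Next, for any constant $u'$, Lemma 5 applies with $R=R_0+u'$ once $n$ is large, because $R_0-nD(\omega\|\sigma)=O(\ln n)$. Let $C_2$ be the constant of that lemma for $r=2$, and multiply its operator by $\sqrt v\,e^{\gamma_qR}/C_2$. The result has Hilbert–Schmidt norm at most one, and its inner product with $\Omega$ is at least $e^{\gamma_qu'}\sqrt\delta/C_2$. A suitable constant $u'$ gives an operator $X$ with

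$$
\|X\|_2\le1,\qquad \langle X,\Omega\rangle\ge2\sqrt\delta,\qquad N_p(X)\le Ce^{-\gamma_p\Gamma},\qquad N_{p'}(X)\le Ce^{\gamma_p\Gamma}. \tag{31}
$$

*Part 1.* Here $\varepsilon_n=\delta$, and (30) holds with $r=p$. The first part of Lemma 2 gives $b\le C\sqrt\delta\,e^{-\gamma_p\Gamma}$.

Conversely, every feasible $A$ in (5) satisfies $\|\Omega-A\|_2^2\le2-2\sqrt{1-\delta}\le2\delta$. By (31) and (4),

$$
2\sqrt\delta\le|\langle X,\Omega-A\rangle|+|\langle X,A\rangle|\le\sqrt{2\delta}+Ce^{\gamma_p\Gamma}N_p(A).
$$

Hence $b\ge c\sqrt\delta\,e^{-\gamma_p\Gamma}$. Lemma 1 gives

$$
\widetilde D^{\varepsilon_n}_\alpha(\rho^{\otimes n}\|\sigma^{\otimes n})=\Gamma+\frac{nE_\beta}{2\gamma_p}+O(1).
$$

The claim follows from (29) and $1/(2\gamma_p)=\alpha/(1-\alpha)$.

*Part 2.* Here $1-\varepsilon_n=\delta$. The operator $X$ in (31) is feasible in (5), so $b\le Ce^{-\gamma_p\Gamma}$.

Since $p'=2\alpha'$, (30) holds with $r=p'$. The second part of Lemma 2 gives

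$$
b\ge\frac{\sqrt\delta/2}{C\sqrt\delta\,e^{\gamma_p\Gamma}}=c\,e^{-\gamma_p\Gamma}.
$$

Thus $\widetilde D^{\varepsilon_n}_\alpha(\rho^{\otimes n}\|\sigma^{\otimes n})=\Gamma+O(1)$, and (29) completes the proof. ∎
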